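# Relative Margin Bounds without Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relative margin machine regularizes a linear classifier by bounding its outputs on the training inputs, so its function class depends on the data. The risk bound of Shivaswamy and Jebara (2010) handles this dependence with a surrogate class built from $\mathcal O(\sqrt n)$ independent landmark examples. This article shows that no surrogate is needed. Up to universal constants, the classical margin bound holds with the empirical Rademacher complexity of the data-dependent class itself, for every distribution on a separable Hilbert space and without any radius or moment assumption. The leading constant can be taken arbitrarily close to the classical one at the price of an explicit spectral remainder. In expectation the new complexity never exceeds the landmark complexity by more than a factor $1+o(1)$. It can be of order $n^{-1/2}$ when even $n/2$ landmarks give order $n^{-1/4}$. The main tool is a Rademacher bound for arbitrary classes defined by one constraint per training example.

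**Keywords:** Relative Margin, Data-Dependent Regularization, Rademacher Complexity, Kernel Methods, Decoupling.

## 1. Introduction

A risk bound for a classifier is most useful when it can be computed from the training examples $(x_i,y_i)_{i=1}^n$ and reflects the regularization that was actually applied. For a class $\mathcal F$ fixed in advance, the empirical Rademacher complexity $\hat R(\mathcal F)$ does both. With probability at least $1-\delta$, every $g\in\mathcal F$ satisfies

$$\Pr[yg(x)\le 0]\le \frac1{n\gamma}\sum_{i=1}^n\xi_i+\frac1\gamma\hat R(\mathcal F)+3\sqrt{\frac{\ln(2/\delta)}{2n}},\tag{1}$$

where $\xi_i=\max(0,\gamma-y_ig(x_i))$ (Koltchinskii and Panchenko, 2002; Bartlett and Mendelson, 2002).

The relative margin machine (RMM) of Shivaswamy and Jebara (2010) is not covered by (1). It limits the spread of the projections of the training set $S$, which leads to the class

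$$\mathcal H^S_{E,D}=\Big\{x\mapsto w^\top x\ \Big|\ \tfrac{\bar D}2\|w\|^2+\tfrac D2(w^\top x_i)^2\le E\ \ \forall\, 1\le i\le n\Big\},\tag{2}$$

with $E>0$, $0<D<1$ and $\bar D=1-D$. Their main result, Theorem 18, assumes bounded inputs and introduces an independent set $V$ of $n_v=\mathcal O(\sqrt n)$ landmarks. Its complexity term is $\frac2\gamma\mathbf E_VT_2(V,S)$, where $T_2(V,S)$ is a semi-definite relaxation that bounds $\hat R(\mathcal H^V_{E,D})$ from above. That bound therefore credits the RMM with only $\mathcal O(\sqrt n)$ of its $n$ constraints, and it contains an expectation under the unknown distribution.

This article proves that, for every distribution, with probability at least $1-\delta$, all $g\in\mathcal H^S_{E,D}$ satisfy

$$\Pr[yg(x)\le 0]\le \frac1{n\gamma}\sum_{i=1}^n\xi_i+\frac C\gamma\hat R(\mathcal H^S_{E,D})+C\sqrt{\frac{\ln(2/\delta)}{n}},\tag{3}$$

where $C$ is universal. The same $n$ examples define the class, measure its complexity and supply the slack variables. In a sharper form of the bound, $C/\gamma$ is replaced by $(1+\eta)/\gamma$ and a remainder computed from the Gram matrix is added. Landmarks are also removed, by a simpler argument, from the companion bound for the whitened SVM (the $\Sigma$-SVM).

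Data-dependent classes have been studied since the luckiness framework of Shawe-Taylor et al. (1998). The closest general results are those of Foster et al. (2019). One of their bounds requires the class to move very little when an example is replaced, which fails for (2). Another pays for the union of the classes over all subsamples of a worst-case supersample. Sachs et al. (2023) likewise measure the outputs of an algorithm over subsamples of a supersample. Dupuis et al. (2024) use the empirical complexity of a random class but add a term for the information that the class carries about the sample. Bartlett et al. (2005) treat empirical second moment constraints within uniformly bounded classes, and Balcan and Blum (2010) define the class with separate unlabeled data. None of these results gives (3).

Another line of work sharpens margin bounds for norm balls. Sabato et al. (2013) replace the radius by a margin-adapted dimension, Larsen and Schalburg (2025) determine the optimal uniform bound in terms of radius and margin, and Hanneke and Kontorovich (2026) give a sharp bound for the hard-margin SVM solution. These bounds do not use spread constraints. Section 4.5 gives a distribution on which (3) improves polynomially on the landmark, dimension and radius bounds at once.

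The rest of the article proceeds as follows. Section 2 explains the difficulty and the idea that resolves it. Section 3 extends the Rademacher bound to classes constrained by the sample. The risk bounds are derived and compared with earlier ones in Section 4, and Section 5 concludes. The Appendix contains the standard tools and one Gaussian estimate.

**Notation** Inputs lie in a separable Hilbert space with inner product $w^\top x$, so kernels are included. The examples $z_i=(x_i,y_i)$ are drawn *iid* from a distribution $P$. The true and empirical means of a function $\ell$ are $P\ell$ and $P_n\ell$. With independent uniform signs $\sigma_i$,
$$\hat R(\mathcal F)=\mathbf E_\sigma\sup_{f\in\mathcal F}\frac2n\sum_{i=1}^n\sigma_if(z_i).$$
For symmetric classes such as (2), this agrees with the definition that has an absolute value. Samples are multisets, and $S+z$ and $S-z$ denote adding and removing one point. The letter $C$ denotes universal constants.

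## 2. Motivation

### 2.1 A two dimensional example

A natural way to analyze (2) is to enclose it in a class that is independent of $S$. Suppose, however, that the inputs are uniform on the unit circle, and let $v$ be a landmark. Almost surely $\max_i(v^\top x_i)^2<1$. Hence, for $c$ slightly larger than $\sqrt{2E}$, the vector $cv$ belongs to $\mathcal H^S_{E,D}$ and not to $\mathcal H^V_{E,D}$. The inclusion $\mathcal H^S_{E,D}\subseteq\mathcal H^V_{E,D}$ in Theorem 17 of Shivaswamy and Jebara (2010) thus cannot hold in general, and nothing below relies on it.

Stability is also unavailable. If all inputs equal $e_1$, the class contains $\sqrt{2E}\,e_1$. Replacing a single input by a large multiple of $e_1$ forces the first coordinate of every $w$ in the class to be nearly zero, however large $n$ is.

### 2.2 Probabilistic motivation

A fixed $w$ belongs to (2) exactly when the sample avoids a certain region of the input space. If the sample size is Poisson, this event is independent of the examples that fall outside the region. Membership should therefore bias the empirical loss of $w$ by no more than the probability of its region. Section 3 proves this for all members of a class simultaneously. Section 4 then shows that, once the constraints are slightly relaxed, the probabilities of the regions are themselves controlled by $\hat R(\mathcal H^S_{E,D})$.

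## 3. From fixed classes to sample-constrained classes

Neither linearity nor convexity is used in this section.

**Definition 1** *A constrained family is a countable set $F$ in which each $f$ has a measurable loss $\ell_f$ with values in $[0,1]$ and a measurable forbidden set $Q_f$. At least one forbidden set is empty. The class selected by a sample $S$ is $F(S)=\{f\in F: S\cap Q_f=\emptyset\}$.*

### 3.1 Decoupling the constraints from the losses

A *Poisson sample* consists of a Poisson number of independent draws from $P$. Its mean size is $n$ unless stated otherwise. The next lemma uses Poisson interpolation, a device known from diluted spin systems (Franz and Leone, 2003). Monotonicity enters as it does in the Harris–FKG inequality (Last and Penrose, 2017).

**Lemma 2** *Let $F$ be finite with $P(Q_f)\le\epsilon$ for all $f$, and let $0<\lambda\le1$. Let $\Theta$ be a measurable function of samples such that $\Theta(S+z)\le\Theta(S)$ and $\Theta(S)\ge-|S|$. For numbers $a_f$ and measurable functions $r_f$, put*
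$$\Psi(S,T)=\max_{f\in F(S)}\Big\{a_f+\sum_{z\in T}r_f(z)\Big\},\qquad G(S,T)=e^{\lambda(\Psi(S,T)-\Theta(S))}.$$
*Let $S$ and $T$ be independent Poisson samples.*

*i) If $-1\le r_f\le0$, with $r_f=-1$ on $Q_f$, then $\mathbf EG(S,S)\le e^{\lambda n\epsilon}\,\mathbf EG(S,T)$.*

*ii) If $0\le r_f\le1$, with $r_f=0$ on $Q_f$, then $\mathbf EG(S,T)\le e^{2\lambda n\epsilon}\,\mathbf EG(S,S)$.*

**Proof** For $s\in[0,1]$, let $S'$ and $T'$ share a Poisson sample of mean size $sn$, and let each contain a further independent Poisson sample of mean size $(1-s)n$. Then $u(s)=\mathbf EG(S',T')$ satisfies $u(0)=\mathbf EG(S,T)$ and $u(1)=\mathbf EG(S,S)$. Since $G$ grows at most exponentially in the sample sizes, the Poisson series can be differentiated term by term. This gives
$$u'(s)=n\,\mathbf E[G_{11}-G_{10}-G_{01}+G_{00}].\tag{4}$$
Here $z\sim P$ is an independent point, and the two subscripts indicate whether $z$ has been added to $S'$ and to $T'$, respectively. Use the same subscripts for $\Psi$. Let $f^*$ attain $\Psi_{00}$, with ties broken by a fixed order.

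Suppose $z\notin Q_{f^*}$. Then $\Psi_{10}=\Psi_{00}$. Every $f$ that $z$ eliminates receives the smallest possible increment $r_f(z)$, so it cannot overtake $f^*$. Hence also $\Psi_{11}=\Psi_{01}$. The bracket in (4) is then
$$\big(e^{\lambda(\Theta(S')-\Theta(S'+z))}-1\big)(G_{01}-G_{00}).$$
This is at most zero in case i) and at least zero in case ii).

Suppose $z\in Q_{f^*}$, which has probability at most $\epsilon$ given $(S',T')$. In case i), $G_{11}\le G_{10}$ and $G_{01}\ge e^{-\lambda}G_{00}$, so the bracket is at most $\lambda G_{00}$. In case ii), $G_{11}\ge G_{10}$ and $G_{01}\le e^\lambda G_{00}$, so the bracket is at least $-2\lambda G_{00}$.

Thus $u'\le\lambda n\epsilon u$ in case i) and $u'\ge-2\lambda n\epsilon u$ in case ii). Integrating over $s$ completes the proof. ■

### 3.2 A Rademacher bound for constrained families

The lemma will be used twice. Part i) separates the losses from the constraints, so that symmetrization becomes possible. Part ii) returns the symmetrized process to the original sample.

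**Theorem 3** *Let $F$ be a constrained family and let $S$ consist of $n$ iid examples. With probability at least $1-\delta$, every $f\in F(S)$ satisfies*
$$P\ell_f\le P_n\ell_f+\hat R\big(\{\ell_{f'}:f'\in F(S)\}\big)+24P(Q_f)+40\sqrt{\frac{\ln(2/\delta)}n}.$$

**Proof** Assume first that $F$ is finite and that $P(Q_f)\le\epsilon\le1/2$ for all $f$. For a sample $S$ of any size, define
$$\Phi(S)=\mathbf E_\sigma\max_{f\in F(S)}\sum_{z_i\in S}\sigma_i\ell_f(z_i),\qquad\Theta(S)=2\Phi(S)+n-|S|,$$
$$Y(S)=\max_{f\in F(S)}\Big\{nP\ell_f-\sum_{z\in S}\ell_f(z)\Big\}-\Theta(S).$$
Adding a point shrinks $F(S)$ and contributes a term that is at most $\max(\sigma,0)$. So $\Phi$ increases by at most $1/2$, and $\Theta$ does not increase. Also $\Phi\ge0$, so $\Theta$ is admissible in Lemma 2.

Let $\ell_f^+$ and $\ell_f^-$ agree with $\ell_f$ outside $Q_f$, and let them equal $1$ and $0$, respectively, on $Q_f$. Fix $0<\lambda\le1/3$ and put $\theta=3\lambda$. In the first three steps, $S,T,T'$ are independent Poisson samples.

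*Step 1: decoupling.* Apply Lemma 2 i) with $a_f=nP\ell_f$ and $r_f=-\ell^+_f$. Since $\ell_f^+=\ell_f$ on $S$ for $f\in F(S)$,
$$\mathbf Ee^{\lambda Y(S)}\le e^{\lambda n\epsilon}\,\mathbf Ee^{\lambda(\Psi(S,T)-\Theta(S))}.\tag{5}$$

*Step 2: symmetrization.* Give the points of $T'$ the sign $+1$ and those of $T$ the sign $-1$. Divide all these signed points into $U_1$ and $U_2$ by fair coin flips. Each $U_j$ is a Poisson sample of mean size $n$ with independent uniform signs, and it is independent of $S$. Put
$$c_f(z,+1)=\ell_f^-(z),\qquad c_f(z,-1)=1-\ell_f^+(z),$$
$$W(S,U)=\max_{f\in F(S)}\sum_{(z,\sigma)\in U}c_f(z,\sigma)-\frac{n+\Theta(S)}2.$$
Because $nP\ell_f\le n\epsilon+\mathbf E\sum_{z\in T'}\ell_f^-(z)$,
$$\Psi(S,T)-\Theta(S)\le n\epsilon+\mathbf E\big[W(S,U_1)+W(S,U_2)+n-|T|\ \big|\ S,T\big].$$
Now use Jensen's inequality, the bound $e^{a+b+c}\le(e^{3a}+e^{3b}+e^{3c})/3$, and $\mathbf Ee^{\theta(n-|T|)}\le e^{\theta^2n/2}$. They give
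$$\mathbf Ee^{\lambda(\Psi(S,T)-\Theta(S))}\le e^{\lambda n\epsilon}\Big(\tfrac23\mathbf Ee^{\theta W(S,U_1)}+\tfrac13e^{\theta^2n/2}\Big).\tag{6}$$

*Step 3: recoupling.* The function $c_f$ takes values in $[0,1]$ and vanishes on $Q_f\times\{\pm1\}$. Lemma 2 ii), applied to signed points with $(n+\Theta)/2$ in place of $\Theta$, gives
$$\mathbf Ee^{\theta W(S,U_1)}\le e^{2\theta n\epsilon}\,\mathbf Ee^{\theta W(S,S^\sigma)},$$
where $S^\sigma$ is $S$ with independent uniform signs. For $f\in F(S)$ and $z\in S$, one has $c_f(z,\sigma)=(1-\sigma)/2+\sigma\ell_f(z)$. Therefore $\mathbf E_\sigma W(S,S^\sigma)=|S|-n$. Changing one sign changes $W$ by at most one, so McDiarmid's inequality (Appendix A) yields
$$\mathbf Ee^{\theta W(S,S^\sigma)}\le\mathbf Ee^{\theta(|S|-n)+\theta^2|S|/8}=\exp\big(n(e^{\theta+\theta^2/8}-1-\theta)\big)\le e^{2\theta^2n}.$$
Combining this with (5) and (6) gives
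$$\mathbf Ee^{\lambda Y(S)}\le\exp(8\lambda n\epsilon+18\lambda^2n).\tag{7}$$

*Step 4: fixed sample size.* Let $M_k$ be the mean of $e^{\lambda Y}$ on $k$ *iid* examples. A new point avoids the forbidden set of the maximizer in $Y$ with probability at least $1-\epsilon\ge e^{-2\epsilon}$. In that case $Y$ drops by at most one. Hence $M_{k+1}\ge e^{-2\epsilon-\lambda}M_k$.

A Poisson variable $N$ of mean $n$ has $\Pr[N\ge n]\ge1/2$ and $\mathbf E(N-n)_+\le\sqrt n/2$. Jensen's inequality, conditionally on $N\ge n$, then shows that
$$\mathbf EM_N\ge\tfrac12e^{-(2\epsilon+\lambda)\sqrt n}M_n.$$
The left side is bounded by (7). For $1\le\kappa\le n$, take $\lambda=\frac13\sqrt{\kappa/n}$ and apply Markov's inequality. On exactly $n$ examples,
$$\Pr\Big[\max_{f\in F(S)}(P-P_n)\ell_f>\frac{2\Phi(S)}n+14\epsilon+10\sqrt{\frac\kappa n}\Big]\le2e^{-\kappa}.\tag{8}$$
This is trivially true if $\kappa>n$ or $\epsilon>1/2$.

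*Step 5: general families.* For countable $F$, the event in (8), with a supremum, is the increasing union of the events in which $f$ is restricted to a finite subfamily. Passing to a subfamily only decreases $\Phi$, so (8) remains valid.

For each $j\ge1$, apply (8) to the subfamily with $P(Q_f)\le j/\sqrt n$, taking $\kappa=j+\ln(2/\delta)$. The failure probabilities sum to less than $\delta$. For a given $f$, choose $j=\lfloor\sqrt nP(Q_f)\rfloor+1$. The last two terms of the threshold in (8) then total at most
$$24P(Q_f)+\frac{24}{\sqrt n}+10\sqrt{\frac{\ln(2/\delta)}n},$$
which proves the theorem. ■

## 4. Risk bounds

### 4.1 Function classes and effective dimension

The RMM class is (2). Its members are bounded on the training inputs by $B:=\sqrt{2E/D}$. The $\Sigma$-SVM class constrains the average projection instead.

**Definition 4** $\mathcal G^S_{E,D}:=\{x\mapsto w^\top x\mid\frac{\bar D}2\|w\|^2+\frac D{2n}\sum_{i=1}^n(w^\top x_i)^2\le E\}$.

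**Definition 5** *Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of the Gram matrix of $S$. Put*
$$d(t):=\sum_{j=1}^n\frac{D\mu_j}{D\mu_j+\bar Dt},\qquad\Delta:=\inf\{t>0:d(t)\le t\}.$$

The function $d$ is the usual ridge effective dimension, and $d(\Delta)=\Delta$ whenever $\Delta>0$. Bounding the first $k$ terms of $d$ by one shows that
$$\Delta\le k+\Big(\frac D{\bar D}\sum_{j>k}\mu_j\Big)^{1/2}\qquad\text{for every }k\ge0.\tag{9}$$

Multiplying $w$ by $\sqrt{\bar D/(2E)}$ and $x$ by $\sqrt{D/\bar D}$ divides all outputs by $B$ and reduces the problem to $D=1/2$ and $E=1/4$. The proofs in Sections 4.2 to 4.4 use these *normalized* coordinates, in which
$$B=1,\qquad \mathcal H^S=\{w:\|w\|^2+\max_i(w^\top x_i)^2\le1\},\qquad d(t)=\sum_j\frac{\mu_j}{\mu_j+t}.$$

### 4.2 From effective dimension to Rademacher complexity

The first step is deterministic. Its proof adapts the coordinate-freezing walk of Lovett and Meka (2015).

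**Lemma 6** *For every sample, $\Delta/n\le3\hat R(\mathcal H^S_{E,D})/B$.*

**Proof** Assume $\Delta>0$. Let $M=\Delta I+\sum_ix_ix_i^\top$ and $r_i=M^{-1/2}x_i$. Then $\sum_ir_ir_i^\top\preceq I$ and $\sum_i\|r_i\|^2=d(\Delta)=\Delta$. Starting from $u_0=0$, define
$$u_i=u_{i-1}+\tfrac14\sigma_i\Pi_{i-1}r_i,$$
where $\Pi_i$ projects onto the orthogonal complement of $\{r_j:j\in A_i\}$ and $A_i=\{j:|u_i^\top r_j|>1/2\}$.

Once $j$ enters $A_i$, the value $u_i^\top r_j$ no longer changes. So the sets $A_i$ increase, and $|u_n^\top r_j|\le3/4$ for every $j$. The increments are martingale differences, which gives
$$\mathbf E\|u_n\|^2\le\Delta/16,\qquad\mathbf E|A_n|\le4\,\mathbf E\sum_j(u_n^\top r_j)^2\le\Delta/4.$$
Moreover, $\sum_i\|(I-\Pi_n)r_i\|^2\le\operatorname{rank}(I-\Pi_n)\le|A_n|$. Therefore
$$\mathbf E\sum_i\sigma_iu_n^\top r_i=\frac14\sum_i\mathbf E\|\Pi_{i-1}r_i\|^2\ge\frac14\,\mathbf E\sum_i\|\Pi_nr_i\|^2\ge\frac{3\Delta}{16}.$$

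Put $w=M^{-1/2}u_n$, so that $w^\top x_i=u_n^\top r_i$ and $\mathbf E\|w\|^2\le1/16$. Then $\rho^2=\|w\|^2+\max_i(w^\top x_i)^2$ has mean at most $5/8$. With $X=\sup_{v\in\mathcal H^S}v^\top\sum_i\sigma_ix_i$, homogeneity gives $\sum_i\sigma_iw^\top x_i\le\rho X$. The Cauchy–Schwarz and Khintchine–Kahane inequalities now yield
$$3\Delta/16\le\sqrt{5/8}\,\sqrt2\;\mathbf EX.$$
Hence $\Delta\le6\,\mathbf EX=3n\hat R(\mathcal H^S)$. ■

### 4.3 Spread on unseen examples

The next result takes the place of function class inclusion. It states that every member of the RMM class satisfies a slightly relaxed constraint on most future inputs. Lauer (2023) bounds such violation probabilities in terms of the radius of the data. Here no radius is available, and a logarithmic factor in front of $\Delta$ would be too large for (3).

**Theorem 7** *Fix $\eta\in(0,1]$. With probability at least $1-\delta$, every $w\in\mathcal H^S_{E,D}$ satisfies*
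$$\Pr_x\Big[\tfrac{\bar D}2\|w\|^2+\tfrac D2(w^\top x)^2>(1+\eta)^2E\Big]\le\frac Cn\Big(\frac{\Delta+1}\eta+\ln\frac1\delta\Big).$$

The proof first treats a Gaussian function conditioned to be bounded on the sample. It uses a leave-one-out recursion of the kind found in Hayakawa et al. (2021, Proposition 10). A Gaussian shift, as in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002), then transfers the conclusion to every $w$.

**Proof** Let $J=\lceil3/\eta\rceil$. For an integer $t\ge1$, put
$$q=66Jt,\qquad\epsilon=\frac{14q+2\ln(1/\delta)}n,\qquad h(x)=\sqrt{J/t}\;g^\top x,$$
where $g$ has independent standard normal coordinates. In infinite dimension the series $g^\top x$ converges almost surely for each $x$, and $|h(x)|$ is set to infinity where it diverges. Define
$$Z_b(T)=\Pr_g[\,|h|\le b\text{ on }T\,].$$
Lemma 12 in Appendix B shows that, if $\Delta\le t$, then for every $T\subseteq S$ and $b\in\{1,\dots,J+1\}$,
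$$Z_{1/2}(T)\ge e^{-q}Z_b(T),\qquad\sum_{x\in T}\Big(1-\frac{Z_b(T)}{Z_b(T-x)}\Big)\le2q.\tag{10}$$

Call $g$ *bad at level $b$* if $\Pr_x[|h(x)|>b]>\epsilon$. Let $N_b(T)$ be the probability that $g$ is bad at level $b$ and that $|h|\le b$ on $T$. Suppose $8q\le n$. With $S_j$ denoting the first $j$ examples, set
$$m_j=\mathbf E\big[\mathbf 1_{\{\Delta\le t\}}N_b(S)/Z_b(S_j)\big].$$
The numerator is symmetric in the examples. By exchangeability and (10),
$$m_{j-1}=\mathbf E\Big[\mathbf 1_{\{\Delta\le t\}}N_b(S)\,\frac1j\sum_{x\in S_j}\frac1{Z_b(S_j-x)}\Big]\ge\Big(1-\frac{2q}j\Big)m_j.$$
Let $n_0=\lfloor n/2\rfloor$. For $j>n_0$ the last factor is at least $e^{-4q/j}$, and $\sum_{j=n_0+1}^n1/j\le1$. Thus $m_n\le e^{4q}m_{n_0}$.

A bad $g$ satisfies each further constraint with probability at most $1-\epsilon$. Hence $\mathbf E[N_b(S)\mid S_{n_0}]\le e^{-n\epsilon/2}Z_b(S_{n_0})$, and so $m_n\le\delta e^{-3q}$. By Markov's inequality,
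$$\Pr\big[\Delta\le t\text{ and }N_b(S)\ge e^{-2q}Z_b(S)\big]\le\delta e^{-q}.$$
These probabilities sum to less than $\delta$ over all $b$ and all $t$ with $8q\le n$. Fix a sample outside all these events, and take $t=\lfloor\Delta\rfloor+1$.

Let $w\in\mathcal H^S$, $s=\max_i|w^\top x_i|$ and $b=\lceil Js\rceil+1\le J+1$. The claim is that
$$\Pr_x[\,J|w^\top x|>b+1\,]\le2\epsilon.\tag{11}$$
This is trivial if $8q>n$. Otherwise, let $\mathcal C$ be the set of $g$ that are not bad at level one and have $|h|\le1$ on $S$. This set is symmetric, and by (10) its probability is
$$Z_1(S)-N_1(S)\ge Z_1(S)/2\ge e^{-q}Z_b(S)/2.$$
Shifting $g\in\mathcal C$ by $\sqrt{Jt}\,w$ adds $Jw^\top x$ to $h(x)$, and the shifted function is bounded by $b$ on $S$. If (11) failed, every shifted $g$ would also be bad at level $b$. The Gaussian shift inequality in Appendix A would then give
$$N_b(S)\ge e^{-Jt/2}e^{-q}Z_b(S)/2>e^{-2q}Z_b(S),$$
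a contradiction. So (11) holds.

Finally, $(b+1)/J\le s+\eta$. If $|w^\top x|\le s+\eta$, then $\|w\|^2+(w^\top x)^2\le(1+\eta)^2$ by the triangle inequality in the plane. Since $q\le264(\Delta+1)/\eta$, the theorem follows from (11). ■

### 4.4 Generalization bounds

The preceding results can now be combined into the main theorem.

**Theorem 8** *Let $P$ be any distribution. Fix $E>0$, $D,\delta\in(0,1)$, $\eta\in(0,1]$ and an $L$-Lipschitz function $\phi:\mathbb R\to[0,1]$. Put $\ell_w(x,y)=\phi(yw^\top x)$.*

*i) With probability at least $1-\delta$, every $w\in\mathcal H^S_{E,D}$ satisfies*
$$P\ell_w\le P_n\ell_w+(1+\eta)L\,\hat R(\mathcal H^S_{E,D})+C\frac{\Delta+1}{\eta n}+C\sqrt{\frac{\ln(2/\delta)}n}.\tag{12}$$
*In particular, with probability at least $1-\delta$, every such $w$ satisfies*
$$P\ell_w\le P_n\ell_w+\Big(2L+\frac CB\Big)\hat R(\mathcal H^S_{E,D})+C\sqrt{\frac{\ln(2/\delta)}n}.\tag{13}$$

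*ii) With probability at least $1-\delta$, every $w\in\mathcal G^S_{E,D}$ satisfies*
$$P\ell_w\le P_n\ell_w+4LB\sqrt{\frac{d(n)}n}+\frac{2d(n)}n+6\sqrt{\frac{\ln(1/\delta)}{2n}}.\tag{14}$$

**Proof** Normalization replaces $L$ by $LB$, so it suffices to treat the normalized case.

i) Let $F$ be a countable dense subset of the unit ball that contains zero, and put
$$Q_w=\{(x,y):\|w\|^2+(w^\top x)^2>(1+\eta)^2\}.$$
This is a constrained family, and $F\cap\mathcal H^S\subseteq F(S)\subseteq(1+\eta)\mathcal H^S$. By contraction, the complexity term in Theorem 3 is at most $(1+\eta)L\hat R(\mathcal H^S)$. Theorem 7 bounds $P(Q_w)$ for all $w\in\mathcal H^S$.

Apply both theorems with $\delta/2$. The term $\ln(2/\delta)/n$ is at most its square root unless the bound is trivial. This proves (12) on $F\cap\mathcal H^S$. That set is dense in $\mathcal H^S$, because $\mathcal H^S$ is convex with nonempty interior. Both $P\ell_w$ and $P_n\ell_w$ are continuous in $w$, so (12) holds on all of $\mathcal H^S$. Taking $\eta=1$ and applying Lemma 6 gives (13).

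ii) For $A\subseteq\{1,\dots,n\}$, put
$$M_A=nI+\sum_{i\in A}x_ix_i^\top,\qquad\tau_A(x)=x^\top M_A^{-1}x,\qquad\tilde\ell_w=\frac{\ell_w+\tau_A}{1+\tau_A}.$$
The modified loss takes values in $[0,1]$ and lies between $\ell_w$ and $\ell_w+\tau_A/(1+\tau_A)$. With suprema over $\{w:w^\top M_Aw\le n\}$, a set that contains $\mathcal G^S$, define
$$R_A=\mathbf E_\sigma\sup_w\sum_{i\notin A}\sigma_i\tilde\ell_w(z_i),\qquad X_A=\sup_w\sum_{i\notin A}\big(P\tilde\ell_w-\tilde\ell_w(z_i)\big)-2R_A.$$
Given the examples in $A$, symmetrization shows that $X_A$ has mean at most zero, and each remaining example changes it by at most three. Thus $\mathbf Ee^{\lambda X_A}\le e^{9\lambda^2n/8}$ for $\lambda>0$. By Jensen's inequality the same holds for the average $\bar X$ of $X_A$ over all $2^n$ subsets. Hence $\bar X\le3\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.

Let $\rho_A=\sum_{i\notin A}\tau_A(x_i)/(1+\tau_A(x_i))$. Contraction and the Cauchy–Schwarz inequality give
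$$R_A\le L\sqrt n\Big(\sum_{i\notin A}\frac{\tau_A(x_i)}{(1+\tau_A(x_i))^2}\Big)^{1/2}\le L\sqrt{n\rho_A}.$$
By the Sherman–Morrison formula, the $i$th term of $\rho_A$ is $\tau_{A\cup\{i\}}(x_i)$. So for a uniformly random $A$,
$$\mathbf E_A\rho_A=\mathbf E_A\sum_{i\in A}\tau_A(x_i)=\mathbf E_A\operatorname{tr}(I-nM_A^{-1})\le d(n).$$
Every $w\in\mathcal G^S$ satisfies $\sum_{i\notin A}(P\ell_w-\ell_w(z_i))\le X_A+2R_A+\rho_A$. Averaging over $A$ gives
$$\tfrac n2(P-P_n)\ell_w\le\bar X+2L\sqrt{n\,d(n)}+d(n),$$
which is (14). ■

**Corollary 9** *For every distribution and every fixed $\gamma>0$, inequality (3) holds for all $g\in\mathcal H^S_{E,D}$ with probability at least $1-\delta$.*

**Proof** The ramp $\phi(u)=\min(1,\max(0,1-u/\gamma))$ has $L=1/\gamma$. It dominates the error indicator and is at most $\xi_i/\gamma$ on the $i$th example. For $\gamma\le B$ the claim is therefore (13).

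For $\gamma\ge B$, the slack term equals $1-\frac1{n\gamma}\sum_iy_ig(x_i)$. The claim follows by averaging the bound for margin $B$ and the trivial bound $1$, with weights $B/\gamma$ and $1-B/\gamma$. ■

### 4.5 Discussion of the bounds

With the ramp loss, the leading coefficient in (12) is $(1+\eta)/\gamma$. The coefficient is $1/\gamma$ in (1) and $2/\gamma$ in the landmark bound. By (9), the remainder in (12) is $\mathcal O(1/n)$ for fixed $\eta$ and fixed dimension.

Theorem 10 of Shivaswamy and Jebara (2010) is the deterministic inequality $\hat R(\mathcal H^V_{E,D})\le T_2(V,S)$. Their semi-definite program may therefore be inserted in (12) and (13) with $V=S$. Similarly, the leading term of (14) is exactly their $\Sigma$-SVM term with the training set in place of the landmarks and with no inflation of $E$.

On average, essentially nothing is lost by discarding the landmarks.

**Proposition 10** *For every distribution and $n_v<n$ independent landmarks,*
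$$\mathbf E\hat R(\mathcal H^S_{E,D})\le\frac n{n-n_v}\,\mathbf E\hat R(\mathcal H^V_{E,D}).$$

**Proof** For a uniformly random index set $A$ of size $n_v$,
$$\sum_i\sigma_iw^\top x_i=\frac n{n-n_v}\,\mathbf E_A\sum_{i\notin A}\sigma_iw^\top x_i.$$
Move the supremum inside $\mathbf E_A$ and keep only the constraints indexed by $A$. These act as independent landmarks for the other $n-n_v$ terms. Adding $n_v$ fresh terms cannot decrease the Rademacher average, by Jensen's inequality. ■

The gain, on the other hand, can be polynomial, even against $n/2$ landmarks.

**Proposition 11** *Let $E=1$, $D=1/2$ and $n=m^2$. There is an input distribution with bounded support in $\mathbb R^{1+m}$ such that, for any $n_v\le n/2$, with probability tending to one as $m\to\infty$,*
$$\hat R(\mathcal H^S_{E,D})\le14\,n^{-1/2}\qquad\text{and}\qquad\hat R(\mathcal H^V_{E,D})\ge n^{-1/4}/30.$$

**Proof** With probability $3/(2m)$, draw a *rare* input $(0,\rho u)$, where $u$ is uniform on the unit sphere of $\mathbb R^m$. Otherwise draw a *common* input $(s,ne_j)$, where the sign $s$ and the index $j\le m$ are uniform.

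Since $m$ independent directions $u_i$ span $\mathbb R^m$ almost surely, $\rho$ can be fixed so large that, with probability at least $1-1/m$, the condition $\max_i\rho|v^\top u_i|\le2$ forces $\|v\|\le n^{-2}$. By Chernoff's bound, the following also hold with probability tending to one:

- $S$ contains between $m$ and $2m$ rare inputs;
- each index $j$ occurs at least $m/2$ times in $S$;
- $V$ contains at most $4m/5$ rare inputs.

Every $w=(w_0,v)\in\mathcal H^S_{E,D}$ then has $|w_0|\le2$, $\|v\|\le n^{-2}$ and outputs bounded by $2$ on $S$. Hence $\frac n2\hat R(\mathcal H^S_{E,D})\le2\sqrt n+1+4m\le7m$, which is the first claim.

Let $N\subseteq\mathbb R^m$ be the subspace orthogonal to the rare landmarks, so that $\dim N\ge m/5$. Put $K=N\cap[-1,1]^m$. For $a\in K$, the vector $(0,a/n)$ belongs to $\mathcal H^V_{E,D}$. Apply Lemma 6, in normalized coordinates, to the projections of $re_1,\dots,re_m$ onto $N$. As $r\to\infty$, the corresponding $\Delta$ tends to $\dim N$, so
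$$\mathbf E_\sigma\sup_{a\in K}\sum_j\sigma_ja_j\ge\dim N/6\ge m/30.$$
Let $\zeta_j$ be the sum of the Rademacher signs of the common training inputs with index $j$. These variables are independent and symmetric, with $\mathbf E|\zeta_j|\ge\sqrt m/2$. Apply Jensen's inequality, first to discard the rare training inputs and then to the magnitudes $|\zeta_j|$. Together with contraction this gives
$$\frac n2\hat R(\mathcal H^V_{E,D})\ge\mathbf E\sup_{a\in K}\sum_j\zeta_ja_j\ge\frac{\sqrt m}2\cdot\frac m{30},$$
which is the second claim. ■

To make this a classification problem, label the common inputs by $s$ with ten percent noise, and take $\gamma=1$. The class contains the natural predictor $w=(1,0)$, and (3) gives a uniform deviation term of order $n^{-1/2}$. The landmark bound gives at least order $n^{-1/4}$. So do bounds based on the dimension or on the margin-adapted dimension, since both are of order $m$ and the error rate is constant. The radius exceeds $n$, so radius–margin bounds are vacuous.

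The complexity term in (13) has the right order for *every* input distribution. Take labels that are independent uniform signs, and let $\phi(u)$ be $\frac12-\frac u{2B}$ clipped to $[0,1]$. Then $P\ell_w=1/2$ for all $w$, and averaging over the labels gives the identity
$$\mathbf E_y\sup_{w\in\mathcal H^S_{E,D}}(P-P_n)\ell_w=\frac{\hat R(\mathcal H^S_{E,D})}{4B}.$$
For this loss, the complexity term in (13) is a universal multiple of the right side.

The bounds have limitations. The constant obtained from Theorem 7 is large. As in the landmark bound, $E$, $D$ and $\gamma$ are fixed in advance, so tuning them requires a union bound. Finally, the bounds are not localized. When the radius is small and there are almost no margin errors, the fast rate of Larsen and Schalburg (2025) can be better.

## 5. Conclusions

This article showed that, up to universal constants, the RMM class can be treated in the Rademacher margin bound as though it had been chosen before the data were seen. All $n$ spread constraints count, the bound depends only on the training set, and the distribution is arbitrary. The underlying principle, Theorem 3, applies to any class obtained by imposing one constraint per example. The additional cost of reusing the sample is proportional to the probability that a new example violates the constraint.

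Two questions remain open. One is whether Theorem 3 has a localized version with fast rates. The other is whether (3) extends from Hilbert balls to all symmetric convex classes, which would follow from counterparts of Lemma 6 and Theorem 7.

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 6:170–176, 1955.

M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *Journal of the ACM*, 57(3), 2010.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 33:1497–1537, 2005.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

K. P. Choi. On the medians of gamma distributions and an equation of Ramanujan. *Proc. AMS*, 121:245–251, 1994.

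B. Dupuis, P. Viallard, G. Deligiannidis, and U. Şimşekli. Uniform generalization bounds on data-dependent hypothesis sets via PAC-Bayesian theory on random sets. arXiv:2404.17442, 2024.

D. J. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Hypothesis set stability and generalization. In *NeurIPS*, 2019.

S. Franz and M. Leone. Replica bounds for optimization problems and diluted spin systems. *Journal of Statistical Physics*, 111:535–564, 2003.

S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250, 2021.

V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30:1–50, 2002.

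J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In *NIPS*, 2002.

K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 109:101–104, 1994.

F. Lauer. Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891, 2023.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44:1573–1582, 2015.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

S. Sabato, N. Srebro, and N. Tishby. Distribution-dependent sample complexity of large margin learning. *JMLR*, 14:2119–2149, 2013.

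S. Sachs, T. van Erven, L. Hodgkinson, R. Khanna, and U. Şimşekli. Generalization guarantees via algorithm-dependent Rademacher complexity. arXiv:2307.02501, 2023.

J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, and M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory*, 44:1926–1940, 1998.

P. K. Shivaswamy and T. Jebara. Maximum relative margin and data-dependent regularization. *JMLR*, 11:747–788, 2010.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 62:626–633, 1967.

## Appendix A. Standard inequalities

The first three facts can be found in Boucheron et al. (2013).

- *McDiarmid.* If $X$ is a function of independent variables and changing the $i$th variable changes $X$ by at most $c_i$, then $\mathbf Ee^{\lambda(X-\mathbf EX)}\le\exp(\lambda^2\sum_ic_i^2/8)$.
- *Symmetrization.* For a fixed class, $\mathbf E\sup_f\sum_i(Pf-f(z_i))\le2\,\mathbf E\sup_f\sum_i\sigma_if(z_i)$.
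- *Contraction.* If $\phi_i$ is $L_i$-Lipschitz and $K\subset\mathbb R^n$ is bounded, then $\mathbf E\sup_{a\in K}\sum_i\sigma_i\phi_i(a_i)\le\mathbf E\sup_{a\in K}\sum_i\sigma_iL_ia_i$.
- *Khintchine–Kahane* (Latała and Oleszkiewicz, 1994). In any normed space, $\mathbf E\|\sum_i\sigma_ix_i\|^2\le2(\mathbf E\|\sum_i\sigma_ix_i\|)^2$.
- *Poisson median* (Choi, 1994). A Poisson variable with integer mean $n$ has median $n$.
- *Prékopa (1973).* Marginals of log-concave functions are log-concave.
- *Anderson (1955).* For a centered Gaussian vector $X$, a symmetric convex set $K$ and any $v$, $\Pr[X+v\in K]\le\Pr[X\in K]$.
- *Šidák (1967).* For a centered Gaussian vector, $\Pr[\max_i|X_i|\le b]\ge\prod_i\Pr[|X_i|\le b]$.
- *Gaussian shift.* For a standard Gaussian sequence $g$, a symmetric measurable set $\mathcal C$ and $v\in\ell_2$, the Cameron–Martin formula gives
$$\Pr[g\in\mathcal C+v]=e^{-\|v\|^2/2}\,\mathbf E[\mathbf 1_{\mathcal C}(g)\cosh(v^\top g)]\ge e^{-\|v\|^2/2}\Pr[g\in\mathcal C].$$

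## Appendix B. Gaussian estimates for Section 4.3

**Lemma 12** *In the notation of the proof of Theorem 7, if $\Delta\le t$, then (10) holds for every $T\subseteq S$ and $b\in\{1,\dots,J+1\}$.*

**Proof** Let $k$ be the number of eigenvalues $\mu_j>t$. From $d(t)\le t$ it follows that $k\le2t$ and $\sum_{j>k}\mu_j\le2t^2$. Let $\Pi$ project onto the top $k$ eigenvectors of $\sum_ix_ix_i^\top$. The processes $h'(x)=h(\Pi x)$ and $h''(x)=h(x-\Pi x)$ are independent, and
$$\sum_{x\in T}\operatorname{Var}h''(x)\le2Jt.$$

Shrinking a subset of $\mathbb R^k$ by a factor $\alpha\le1$ multiplies its standard Gaussian measure by at least $\alpha^k$. Together with Anderson's inequality, this gives
$$\Pr[|h'|\le\tfrac14\text{ on }T]\ge(4b)^{-k}\Pr[|h'|\le b\text{ on }T]\ge e^{-2Jt}Z_b(T),$$
because $\ln(4J+4)\le J$ for $J\ge3$.

A standard normal variable $X$ satisfies $\Pr[|X|\le u]\ge e^{-2/u^2}$. For $u\ge\sqrt2$ this follows from Chebyshev's inequality. For $u\le\sqrt2$ it follows from $\Pr[|X|\le u]\ge0.29u\ge e^{-2/u^2}$. Šidák's inequality therefore gives
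$$\Pr[|h''|\le\tfrac14\text{ on }T]\ge e^{-64Jt}.$$
Multiplying the two estimates proves the first inequality in (10).

For the second inequality, allow a separate level for each point of $T$ and put
$$\Lambda(\beta)=\ln\Pr[\,|h(x)|\le\beta_x\ \ \forall x\in T\,].$$
By Prékopa's theorem, $\Lambda$ is finite and concave on the positive orthant. Let $u$ be a supergradient at the point with all levels equal to $b$. Each $u_x$ is at least the right partial derivative $\partial_x^+\Lambda$, which is nonnegative. The first inequality in (10) gives
$$(b-\tfrac12)\sum_xu_x\le\ln Z_b(T)-\ln Z_{1/2}(T)\le q,$$
and so $b\sum_x\partial_x^+\Lambda\le2q$.

It remains to show that $1-Z_b(T)/Z_b(T-x)\le b\,\partial_x^+\Lambda$. This is clear for $x=0$. Otherwise, let $p$ be the density of $h(x)$ restricted to the event that $|h|\le b$ on $T-x$. It is even and log-concave, so it is nonincreasing on $[0,\infty)$. Moreover,
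$$Z_b(T-x)=2\int_0^\infty p,\qquad Z_b(T)=2\int_0^bp\le2b\,p(0),\qquad\partial_x^+\Lambda=\frac{2p(b+)}{Z_b(T)}.$$
Log-concavity gives $p(b'+s)\,p(0)\le p(b')\,p(s)$ for $b',s\ge0$. Integrating over $s$ and letting $b'$ decrease to $b$ yields
$$1-\frac{Z_b(T)}{Z_b(T-x)}=\frac{\int_b^\infty p}{\int_0^\infty p}\le\frac{p(b+)}{p(0)}\le b\,\partial_x^+\Lambda.$$
Summing over $x\in T$ completes the proof. ■
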